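\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
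\newcommand{\bW}{\mathbf{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Extended mean-field control with L\'evy common noise:\\ Superposition principle and equivalence of formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a superposition principle for stochastic Fokker-Planck equations driven by a L\'evy common noise whose jumps, possibly of infinite activity, move the population by Markov kernels. The coefficients are only measurable and may be degenerate. Under a pathwise integrability condition, every probability-valued solution is the flow of conditional laws of a weak solution of the associated SDE. The proof rests on a necessary and sufficient convex-order criterion, in which the common noise is an arbitrary filtration on a separable probability space. We then study mean-field control with joint law dependence, Lipschitz coefficients and a compact control set, where the control may enter all coefficients, including those of the common noise. Strict open-loop controls with one private uniform variable, kernel-valued controls, and feedback controls with private and public randomization all give the same value. Under moment conditions of order $p>2$, an optimal feedback control exists and the values of the finite-population problems converge to this value.
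\end{abstract}

\section{Introduction}

A mean-field control (MFC) problem with common noise has two descriptions. The first follows a representative agent, whose dynamics depend on the conditional law of her state and control. The second takes the conditional law itself as the state, and controls the stochastic Fokker-Planck equation that it solves. It\^o's formula leads from the first description to the second. The way back requires a \emph{superposition principle}: every solution of the Fokker-Planck equation should be the flow of conditional laws of some agent. This is needed for merely measurable coefficients, because a control has no regularity in the state.

Without common noise, such principles are due to Kurtz and Stockbridge \cite{KS} for controlled martingale problems, to Figalli \cite{Fi} and Trevisan \cite{Tr} for diffusions, and to R\"ockner et al.\ \cite{RXZ} for nonlocal operators. Kurtz and Nappo \cite{KN} obtained related results for filters of Markov processes. Lacker et al.\ \cite{LSZ} treated Brownian common noise under an $L^p$ condition with $p>1$. Their mimicking theorem requires the coefficient of the common noise to be Markovian already. The equivalence of formulations of MFC and the finite-population limit were studied by Lacker \cite{La} without common noise, and by Djete et al.\ \cite{DPT} and Djete \cite{Dj} with Brownian common noise. The relaxation results in the last two papers concern an uncontrolled common volatility.

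Our starting point is the work of Bo, Wang, Wei and Yu \cite{BWWY1} on Poissonian common noise of finite intensity. They observed that, when the jump size is controlled, a common jump moves the population by a Markov kernel, which they call a generalized measure shift. They introduced the resulting controlled Fokker-Planck problem and proved that its value is the open-loop value. For this they assumed that the HJB equation has a classical solution, that near-optimal feedbacks can be selected, and that the linear equations of these feedbacks have smooth solutions. They also suggested that the approach should apply to L\'evy noise. Their later paper \cite{BWWY2} proves a superposition principle for finitely many uncontrolled jumps, by concatenation between jump times.

With infinite activity, there are no intervals between jumps on which to concatenate. Moreover, mollifying the equation produces state-dependent mixtures of jump kernels, to which the Lipschitz theory of SDEs does not apply. We therefore take a route that uses neither device.

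The first contribution is a necessary and sufficient condition for a random flow of measures to be a flow of conditional laws with prescribed dynamics (Theorem \ref{thm:crit}). The idea is to encode the common noise by a dense family of its martingales, and to treat these martingales as further coordinates of the state. Strassen's theorem \cite{St} then produces a process with the right one-time marginals. One-time marginals suffice: they fix the $L^2$ norms of the martingale coordinates, and these norms force the common noise to be recovered and to be compatible with the new filtration. The passage from convexity to a resolvent chain is adapted from the proof of Echeverr\'ia's theorem in \cite[Theorem 4.9.17]{EK} and from \cite{KS}. For the case without drift, see \cite{HR}.

The second contribution is the superposition principle for L\'evy common noise with generalized measure shifts (Theorem \ref{thm:sup}). It allows random measurable coefficients, idiosyncratic jumps, heavy tails and degeneracy, under the pathwise condition \eqref{eq:int}. It contains \cite[Theorem 1.3]{LSZ}. The agent it constructs draws a fresh private label at each common jump. We express this through random measures, as in \cite{EM,BT}. For linear equations with random coefficients, we also show that uniqueness for the Fokker-Planck equation and for the SDE are equivalent (Corollary \ref{cor:uniq}). One direction of this was left open in \cite[Section 1.6]{LSZ}.

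The third contribution is the equivalence of formulations of the extended MFC problem under Lipschitz conditions (Theorem \ref{thm:main}). It removes the three additional hypotheses of \cite{BWWY1}, and it allows infinite activity and a controlled common volatility. Every kernel-valued control is a limit of strict open-loop controls on the same common noise. It also has the same cost as a feedback in the current conditional law that uses private and public randomization. Randomized policies of this kind are familiar in discrete time \cite{MP,CLT}; see \cite{DL} for diffusion limits. Under $p$-th moment conditions with $p>2$, we obtain an optimal feedback and the finite-population limit. Feedback controls are understood in the weak sense, and an optimal strict control need not exist.

Section \ref{sec:setup} sets up the problem. Section \ref{sec:sup} proves the superposition principle, Section \ref{sec:control} treats the control problem, and Section \ref{sec:ex} gives an example. Two auxiliary proofs are in Appendix \ref{app}.

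\medskip
\noindent{\it Notations.}\quad The following symbols are used throughout.
\begin{center}
\begin{tabular}{ll}
$\la\varphi,m\ra$ & Integral of $\varphi$ against the measure $m$\\
$\Pc(E)$, $\Pc_p(E)$ & Probability measures on $E$ (with finite $p$-th moment)\\
$\cW_2$ & Quadratic Wasserstein distance\\
$M_2(\rho)$ & $(\int|x|^2\dd\rho)^{1/2}$, for $\rho$ on $\R^n$ or on $\R^n\times U$\\
$[M,M']$, $M^c$ & Quadratic covariation, continuous martingale part\\
$\tilde N$ & Compensated version of a Poisson random measure $N$
\end{tabular}
\end{center}

\section{Setup and Problem Formulation}\label{sec:setup}

\subsection{The common noise and its private refinements}

Fix $T>0$. A \emph{base} is a filtered probability space $(\Omega^0,\G_T,\Gb,\Pb^0)$ that satisfies the usual conditions and has a separable $L^2$ space. An \emph{extension} is a filtered space $(\Omega,\F,\Fb,\Pb)$ satisfying the usual conditions, with a measure-preserving map to $\Omega^0$ under which $\G_t\subset\F_t$. It is \emph{compatible} if every $\Gb$-martingale is an $\Fb$-martingale. Equivalently, $\F_t$ and $\G_T$ are conditionally independent given $\G_t$, for each $t$.

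Let $Z=Z_0\sqcup Z_1$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. Marks in $Z_0$ are common and marks in $Z_1$ are idiosyncratic. Let $d,d_0\in\{0,1,\dots,\infty\}$, where $\R^\infty$ means $\ell^2$ and matrices carry the Hilbert-Schmidt norm. The common noise consists of a $d_0$-dimensional $\Gb$-Brownian motion $B$ and a $\Gb$-Poisson random measure $N$ on $[0,T]\times Z_0$ with intensity $\dd t\,\lambda(\dd z)$. The filtration $\Gb$ may be larger than the one generated by $(B,N)$.

\begin{definition}\label{def:ref}
On a compatible extension, let $(\bW,\bB)$ be an $\Fb$-white noise on $[0,T]\times[0,1]$ of dimension $d+d_0$. Let $\bN$ be an $\Fb$-Poisson random measure on $[0,T]\times[0,1]\times Z$ with intensity $\dd t\,\dd i\,\lambda(\dd z)$. The triple is a \emph{private refinement} of $(B,N)$ if:
\begin{itemize}
\item[\rm(i)] $\bB(\dd t,[0,1])=\dd B_t$, and $\bN(\dd t,[0,1],\dd z)=N(\dd t,\dd z)$ on $Z_0$;
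\item[\rm(ii)] for each $s$, the restriction of $(\bW,\bB,\bN)$ to $(s,T]$ has the same conditional law given $\F_s\vee\G_T$ as given $(B,N)$.
\end{itemize}
\end{definition}

Thus, given the common noise, the labels $i$ attached to the common jumps are independent and uniform.

\subsection{The stochastic Fokker-Planck equation}

Let $b_t(x,i)$, $\sigma_t(x,i)$, $\sigma^0_t(x,i)$ and $\gamma_t(x,i,z)$ take values in $\R^n$, $\R^{n\times d}$, $\R^{n\times d_0}$ and $\R^n$. They are measurable for the product of the $\Gb$-predictable and Borel $\sigma$-fields. Put $\gamma^\flat:=\gamma\one_{\{|\gamma|\le1+|x|\}}$ and
\begin{align*}
\cL_t\varphi(x)&:=\int_0^1\Big\{b\cdot\nabla\varphi+\tfrac12(\sigma\sigma^\top+\sigma^0\sigma^{0\top}):\nabla^2\varphi+\int_Z\big[\varphi(x+\gamma)-\varphi(x)-\gamma^\flat\cdot\nabla\varphi\big]\dd\lambda\Big\}\dd i,\\
\cS_t\varphi(x)&:=\int_0^1\sigma^{0\top}\nabla\varphi\,\dd i,\qquad
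\cJ_{t,z}\varphi(x):=\int_0^1\big[\varphi(x+\gamma)-\varphi(x)\big]\dd i,\\
\theta_t(x)&:=\int_0^1\Big\{\frac{|b|}{1+|x|}+\frac{|\sigma|^2+|\sigma^0|^2}{(1+|x|)^2}+\int_Z1\wedge\frac{|\gamma|^2}{(1+|x|)^2}\,\dd\lambda\Big\}\dd i.
\end{align*}
Let $\|\varphi\|_*:=\sup_x\sum_{k=0}^2(1+|x|)^k|\nabla^k\varphi(x)|$. Using Taylor's formula where $|\gamma|\le(1+|x|)/2$, and the triangle inequality elsewhere, we get
\begin{equation}\label{eq:bound}
|\cL\varphi|\le C\|\varphi\|_*\theta,\qquad |\cS\varphi|^2+\int_Z|\cJ_z\varphi|^2\dd\lambda\le\cL(\varphi^2)-2\varphi\cL\varphi\le C\|\varphi\|_*^2\theta.
\end{equation}

A \emph{solution of the Fokker-Planck equation} is a $\Gb$-adapted c\`adl\`ag process $\mu$ in $\Pc(\R^n)$ such that
\begin{equation}\label{eq:int}
\int_0^T\la\theta_t,\mu_t\ra\dd t<\infty\quad\text{a.s.}
\end{equation}
and, for all $\varphi\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:FP}
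\dd\la\varphi,\mu_t\ra=\la\cL_t\varphi,\mu_t\ra\dd t+\la\cS_t\varphi,\mu_t\ra\cdot\dd B_t+\int_{Z_0}\la\cJ_{t,z}\varphi,\mu_{t-}\ra\tilde N(\dd t,\dd z).
\end{equation}
At an atom $(t,z)$ of $N$, the measure $\mu_t$ is the image of $\mu_{t-}(\dd x)\dd i$ under $x+\gamma_t(x,i,z)$. This is the generalized measure shift of \cite{BWWY1}. The associated SDE, with coefficients evaluated at $X_{t-}$, is
\begin{equation}\label{eq:SDE}
\begin{aligned}
\dd X_t={}&\int b\,\dd i\,\dd t+\int\sigma\,\bW(\dd t,\dd i)+\int\sigma^0\,\bB(\dd t,\dd i)\\
&+\int\gamma^\flat\,\tilde\bN(\dd t,\dd i,\dd z)+\int(\gamma-\gamma^\flat)\,\bN(\dd t,\dd i,\dd z).
\end{aligned}
\end{equation}
A \emph{weak solution} consists of a compatible extension, a private refinement, and an adapted c\`adl\`ag process $X$ solving \eqref{eq:SDE}, such that $\mu_t:=\Law(X_t|\G_T)$ satisfies \eqref{eq:int}.

\subsection{Formulations of the extended MFC problem}

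The control problem has a compact metric control set $U$, an initial law $\mu_0\in\Pc_2(\R^n)$ and finite $d,d_0$. Its Borel coefficients $c=(b,\sigma,\sigma^0,\gamma)$ depend on $(x,\rho,u)\in\R^n\times\Pc_2(\R^n\times U)\times U$, and $\gamma$ also depends on $z$.

\begin{ass}\label{ass1}
As a map into $\R^n\times\R^{n\times d}\times\R^{n\times d_0}\times L^2(\lambda;\R^n)$, the function $c$ is continuous, and is Lipschitz in $(x,\rho)$ for $\cW_2$, uniformly in $u$. The costs $f(x,\rho,u)$ and $g(x,m)$ are continuous and bounded in absolute value by $C(1+|x|^2+M_2^2)$.
\end{ass}

The next assumption is used only in part (iv) of Theorem \ref{thm:main}.

\begin{ass}\label{ass2}
For some $p>2$, we have $\mu_0\in\Pc_p(\R^n)$ and $\int_Z|\gamma|^p\dd\lambda\le C(1+|x|+M_2(\rho))^p$.
\end{ass}

Write $\hat f(\rho):=\la f(\cdot,\rho,\cdot),\rho\ra$ and $\hat g(m):=\la g(\cdot,m),m\ra$.

\paragraph{Strict open-loop controls.} Let a space $\Omega^1$ carry four independent objects: $X_0\sim\mu_0$, a uniform variable $I$, a $d$-dimensional Brownian motion $W$, and a Poisson random measure on $[0,T]\times Z_1$ with intensity $\dd t\,\lambda(\dd z)$. We use the last one to extend $N$ to $Z$. Equip $\Omega^0\times\Omega^1$ with the filtration generated by $\Gb$, $(X_0,I)$, $W$ and $N$. A strict control is a predictable $U$-valued process $\alpha$. Its state is the unique solution of
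\begin{equation}\label{eq:strict}
\dd X^\alpha_t=c(X^\alpha_{t-},\rho^\alpha_t,\alpha_t)\cdot D(\dd t),\qquad\rho^\alpha_t=\Law((X^\alpha_{t-},\alpha_t)|\G_T),\qquad X^\alpha_0=X_0,
\end{equation}
where $c\cdot D(\dd t):=b\,\dd t+\sigma\dd W_t+\sigma^0\dd B_t+\int_Z\gamma\,\tilde N(\dd t,\dd z)$. With $\mu^\alpha_t:=\Law(X^\alpha_t|\G_T)$, set
\[
J^*_{ol}:=\inf_\alpha\E\Big[\int_0^T\hat f(\rho^\alpha_t)\dd t+\hat g(\mu^\alpha_T)\Big].
\]

\paragraph{Kernel-valued controls.} Fix a Borel map $A$ such that $(x,A(\rho,x,i))$ has law $\rho$ under $m(\dd x)\dd i$, where $m$ is the first marginal of $\rho$. Let $\cL^\rho,\cS^\rho,\cJ^\rho_z$ be the operators built from $c(x,\rho,A(\rho,x,i))$, with $b$ replaced by $b-\int(\gamma-\gamma^\flat)\dd\lambda$ so that all jumps are compensated. For these coefficients $\theta\le C(1+M_2(\rho)^2)$.

A kernel-valued control consists of a $\Gb$-predictable kernel $\hat\alpha_t(x,\dd u)$ and a solution $\mu$ of \eqref{eq:FP} started at $\mu_0$. The operators are those of $\rho_t:=\mu_{t-}(\dd x)\hat\alpha_t(x,\dd u)$, and we require $\int_0^TM_2(\mu_t)^2\dd t<\infty$ a.s. The cost is $\E[\int_0^T\hat f(\rho_t)\dd t+\hat g(\mu_T)]$, and its infimum is $J^*_{fp}$. For $d_0=0$, $Z_1=\emptyset$ and finite $\lambda$, these two problems are those of \cite[Section 4]{BWWY1}, written with predictable controls.

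\paragraph{Randomized feedback controls.} Let $\varrho:[0,T]\times\Pc_2(\R^n)\times[0,1]\to\Pc_2(\R^n\times U)$ be Borel, with $\varrho(t,m,j)$ having first marginal $m$. The variable $j$ is a public label. Consider any base carrying a $d_0$-dimensional white noise $B(\dd t,\dd j)$ and a Poisson random measure $N(\dd t,\dd j,\dd z)$ with intensity $\dd t\,\dd j\,\lambda(\dd z)$, $z\in Z_0$. A feedback control consists of $\varrho$, such a base, and an adapted c\`adl\`ag $\mu$ started at $\mu_0$, with $\int_0^TM_2(\mu_t)^2\dd t<\infty$ a.s.\ and
\begin{equation}\label{eq:fb}
\begin{aligned}
\dd\la\varphi,\mu_t\ra={}&\int\la\cL^{\rho_t(j)}\varphi,\mu_t\ra\dd j\,\dd t+\int\la\cS^{\rho_t(j)}\varphi,\mu_t\ra\cdot B(\dd t,\dd j)\\
&+\int\la\cJ_z^{\rho_t(j)}\varphi,\mu_{t-}\ra\tilde N(\dd t,\dd j,\dd z),\qquad\rho_t(j):=\varrho(t,\mu_{t-},j).
\end{aligned}
\end{equation}
The cost is $\E[\iint\hat f(\rho_t(j))\dd j\,\dd t+\hat g(\mu_T)]$, and its infimum is $J^*_{fb}$. In the last two formulations, the coefficients are set to zero on the null set of times at which $\mu_{t-}\notin\Pc_2$.

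\paragraph{Finite populations.} On $\Omega^0\times(\Omega^1)^K$, let $K$ agents follow \eqref{eq:strict}, with $\rho^\alpha_t$ replaced by the empirical measure $\rho^K_t$ of their states and controls. The controls are predictable for the filtration generated by all the data. The cost is $\E[\int_0^T\hat f(\rho^K_t)\dd t+\hat g(\mu^K_T)]$, where $\mu^K$ is the empirical measure of the states. Its infimum is $J^*_K$.

\section{Superposition Principle}\label{sec:sup}

\subsection{A convex-order criterion}

We begin with a version of Strassen's theorem that allows a drift. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:strassen}
Let $(\pi_t)_{t\in[0,T]}$ be a weakly right-continuous family of probability measures on $[-1,1]^{\mathbb N}$, and let $v^r\in L^1(\dd t\,\pi_t)$ for $r\in\mathbb N$. Suppose that
\[
\la\beta,\pi_t\ra-\la\beta,\pi_s\ra\ge\int_s^t\la\nabla\beta\cdot v(u,\cdot),\pi_u\ra\dd u
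\]
for all $s\le t$ and all smooth convex functions $\beta$ of finitely many coordinates. Then there is a c\`adl\`ag process $\Xi$ with $\Xi_t\sim\pi_t$ for all $t$, such that each $\Xi^r-\int_0^\cdot v^r(s,\Xi_s)\dd s$ is a martingale for the filtration of $\Xi$.
\end{lemma}

In the rest of this subsection the base is arbitrary, and $(B,N)$ plays no role. Let $E$ be a compact metric space, and let $\mu$ be an adapted c\`adl\`ag process in $\Pc(E)$. Fix a countable set $\mathscr M$ of bounded $\Gb$-martingales that contains $1$ and whose terminal values are dense in $L^2(\G_T)$.

A \emph{test pair} $(\Phi,\Psi)$ consists of a bounded adapted c\`adl\`ag process $\Phi$ in $C(E)$ and a progressively measurable random field $\Psi$ with $\E\int_0^T\la|\Psi_t|,\mu_t\ra\dd t<\infty$. We call a sequence $(\Phi^r,\Psi^r)_r$ of test pairs \emph{complete} if it has two properties. It contains $(M,0)$ for every $M\in\mathscr M$. Almost surely, for every $t$, each of the families $(\Phi^r_t)_r$ and $(\Phi^r_{t-})_r$ separates the points of $E$.

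\begin{theorem}[Criterion]\label{thm:crit}
For a complete sequence of test pairs, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Some compatible extension carries an adapted c\`adl\`ag process $X$ in $E$ such that $\Law(X_t|\G_T)=\mu_t$ for all $t$, and each $\Phi^r_t(X_t)-\int_0^t\Psi^r_s(X_s)\dd s$ is a martingale.
\item[\rm(b)] For all $s\le t$ and all smooth convex functions $\beta$ of finitely many coordinates,
\begin{equation}\label{eq:J}
\E\la\beta(\Phi_t),\mu_t\ra-\E\la\beta(\Phi_s),\mu_s\ra\ge\E\int_s^t\la\nabla\beta(\Phi_u)\cdot\Psi_u,\mu_u\ra\dd u.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
It\^o's formula shows that (a) implies (b). Assume (b). After rescaling coordinates, we may apply Lemma \ref{lem:strassen} to any product of bounded intervals. Let $\pi_t$ be the law of $\Phi_t(\omega,x)$ under $\Pb^0(\dd\omega)\mu_t(\omega,\dd x)$. It is right-continuous in $t$. Let $v^r(t,\Phi_t)$ be the conditional expectation of $\Psi^r$ given $(t,\Phi_t)$ under $\dd t\,\Pb^0\mu_t$. Lemma \ref{lem:strassen} gives a process $\Xi$.

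\emph{Recovering the common noise.} Write $\Xi^M$ for the coordinate that corresponds to $(M,0)$. The sequences $(\Xi^M_T)_M$ and $(M_T)_M$ have the same law. We can therefore construct $\Xi$ over $\Omega^0$, by drawing it from its conditional law given $(\Xi^M_T)_M=(M_T(\omega))_M$. Let $\Fb$ be the usual augmentation of the filtration of $\Xi$. Then $\Xi^M_t=\E[M_T|\F_t]$, and this variable has the law of $M_t$. By density,
\[
\big\|\E[\xi|\F_t]\big\|_{L^2}=\big\|\E[\xi|\G_t]\big\|_{L^2}\qquad\text{for all }\xi\in L^2(\G_T).
\]
Taking $\xi\in L^2(\G_t)$ shows that $\G_t\subset\F_t$. Pythagoras' theorem then gives $\E[\xi|\F_t]=\E[\xi|\G_t]$ for every $\xi\in L^2(\G_T)$. Hence the extension is compatible, and $\Xi^M=M$.

\emph{Recovering the agent.} The variables $(M_t)_M$ generate $\G_t$ up to null sets, and they are coordinates of both $\Xi_t$ and $\Phi_t$. Since $\Xi_t\sim\pi_t$, the conditional law of $\Xi_t$ given $\G_t$ is the image of $\mu_t$ under $\Phi_t$. In particular $\Xi_t\in\Phi_t(E)$ a.s. By right-continuity and compactness, this holds for all $t$ simultaneously.

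Define $X_t$ by $\Phi_t(X_t)=\Xi_t$. Any limit point $x$ of $X_s$ as $s\downarrow t$ satisfies $\Phi_t(x)=\Xi_t$, and any limit point as $s\uparrow t$ satisfies $\Phi_{t-}(x)=\Xi_{t-}$. So $X$ is c\`adl\`ag. It is adapted, and compatibility gives $\Law(X_t|\G_T)=\Law(X_t|\G_t)=\mu_t$.

Finally, $\Phi_t$ generates $\G_t\otimes\mathscr B(E)$ up to $\Pb^0\mu_t$-null sets: its $\mathscr M$-coordinates generate $\G_t$, and it is injective in $x$. Thus $v^r(t,\Xi_t)=\Psi^r_t(X_t)$ almost everywhere, and (a) follows.
\end{proof}

\subsection{Superposition under L\'evy common noise}

\begin{theorem}[Superposition]\label{thm:sup}
Let $\mu$ be a solution of \eqref{eq:int}-\eqref{eq:FP}. Then there is a weak solution $X$ of \eqref{eq:SDE} such that $\mu_t=\Law(X_t|\G_T)=\Law(X_t|\G_t)$ a.s.\ for every $t$.
\end{theorem}

We apply the criterion on the one-point compactification $E=\R^n\cup\{\infty\}$. Fix a smooth compactly supported $\chi$ with values in $[0,1]$ that equals $1$ near the origin. Let $\mathscr D\subset C_c^\infty(\R^n)$ be a countable set that contains $\chi_R:=\chi(\cdot/R)$ for $R\in\mathbb N$ and is dense for $\|\cdot\|_*$. Fix a smooth nonincreasing $\eta$ with $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$, and set
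\[
\zeta^k_t:=\eta\Big(\frac1k\int_0^t\la\theta_s,\mu_s\ra\dd s\Big),\qquad\tau_k:=\inf\Big\{t:\int_0^t\la\theta_s,\mu_s\ra\dd s\ge k\Big\}\wedge T.
\]
Every square-integrable $\Gb$-martingale has an orthogonal decomposition
\[
M=M_0+\int h\cdot\dd B+\int\kappa\,\dd\tilde N+M^\perp .
\]
Our test pairs are $(M,0)$ and
\begin{equation}\label{eq:pairs}
\Phi=\zeta^kM\varphi,\qquad\Psi=\dot\zeta^kM\varphi+\zeta^k\Big(M\cL\varphi+h\cdot\cS\varphi+\int_{Z_0}\kappa(z)\cJ_z\varphi\,\dd\lambda\Big),
\end{equation}
for $M\in\mathscr M$, $\varphi\in\mathscr D$ and $k\in\mathbb N$. The fields $\Psi$ are integrable by \eqref{eq:bound} and the Cauchy-Schwarz inequality. The sequence is complete because, almost surely, $\zeta^k\equiv1$ for large $k$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:convex}
If $\mu$ solves \eqref{eq:int}-\eqref{eq:FP}, these test pairs satisfy \eqref{eq:J}.
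\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Let $X$ be the $E$-valued process given by Theorem \ref{thm:crit}. It has the required conditional laws, so $\E\int_0^{\tau_k}\theta_t(X_t)\dd t\le k$. It remains to derive the SDE.

\emph{Step 1: the martingale problem.} Take $M=1$ in \eqref{eq:pairs}. Then $\varphi(X)-\int\cL\varphi(X)\dd t$, stopped at $\tau_k$, is a martingale. By \eqref{eq:bound}, this extends to all $\varphi\in C_c^\infty$, and these martingales are square-integrable. For every stopping time $\tau\le\tau_k$,
\begin{equation}\label{eq:noexp}
\E[1-\chi_R(X_\tau)]\le\E[1-\chi_R(X_0)]+\E\int_0^{\tau_k}|\cL_t\chi_R(X_t)|\dd t.
\end{equation}
The norms $\|\chi_R\|_*$ are bounded, and $\cL\chi_R\to0$ wherever $\theta<\infty$. So the right side tends to $0$ as $R\to\infty$. Take for $\tau$ the minimum of $\tau_k$ and the first time at which $\chi_R(X)<1/2$. We find that $X$ is a.s.\ bounded in $\R^n$ on $[0,\tau_k]$, hence on $[0,T]$. It is thus a semimartingale with the characteristics read from $\cL$; see \cite[Theorem II.2.42]{JS}.

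For general $M$ in \eqref{eq:pairs}, the product rule shows that $[M,\varphi(X)]$ has compensator
\[
\int\Big(h\cdot\cS\varphi(X)+\int_{Z_0}\kappa\,\cJ_z\varphi(X)\dd\lambda\Big)\dd t .
\]
By density, this holds for all square-integrable $\Gb$-martingales $M$ and all $\varphi\in C_c^\infty$. Apply it separately to the continuous and purely discontinuous parts of $M$. With $\bar\sigma^0_t:=\int\sigma^0_t(X_{t-},i)\dd i$, we obtain
\begin{gather}
\dd[M,X^c]_t=\bar\sigma^0_th_t\,\dd t,\label{eq:covc}\\
\sum_{s\le\cdot}\Delta M_s\,\Delta\varphi(X_s)\quad\text{has compensator}\quad\int_0^\cdot\!\int_{Z_0}\kappa_s(z)\cJ_{s,z}\varphi(X_s)\,\dd\lambda\,\dd s.\label{eq:covd}
\end{gather}

\emph{Step 2: the Gaussian noises.} By \eqref{eq:covc}, the continuous local martingale $X':=X^c-\int\bar\sigma^0\dd B$ is orthogonal to all $\Gb$-martingales. Let $H$ be the space of $(w,w^0)\in L^2([0,1];\R^d\times\R^{d_0})$ with $\int w^0\dd i=0$. Define $\Sigma_t:H\to\R^n$ by $\Sigma_t(w,w^0):=\int(\sigma w+\sigma^0w^0)\dd i$. Then $\dd[X']_t=\Sigma_t\Sigma_t^*\dd t$.

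Adjoin an independent cylindrical Brownian motion $W'$ on $H$, and let $\Sigma^+$ be the pseudo-inverse of $\Sigma$. The process
\[
\int\Sigma^+\dd X'+\int(\mathrm{Id}-\Sigma^+\Sigma)\dd W'
\]
is a cylindrical Brownian motion on $H$. It is orthogonal to all $\Gb$-martingales, and the integral of $\Sigma$ against it is $X'$. Let $\bW$ be its first component, and let $\bB$ be its second component plus $\dd B_t\,\dd i$. Then $(\bW,\bB)$ is a white noise and $X^c=\int\sigma\dd\bW+\int\sigma^0\dd\bB$.

\emph{Step 3: the Poisson measure.} Let $\mathfrak m$ be the point process with an atom $(t,z,\Delta X_t)$ for each atom $(t,z)$ of $N$, and an atom $(t,*,\Delta X_t)$ for each other jump of $X$. Put $\Gamma_t(i,z):=(z,\gamma_t(X_{t-},i,z))$ on $Z_0$, and $\Gamma_t(i,z):=(*,\gamma_t(X_{t-},i,z))$ on $Z_1$. Let $M$ be a bounded $\Gb$-martingale, and extend its integrand $\kappa$ by $0$ to $Z_1$. We claim that, away from $(*,0)$, the compensators of $\mathfrak m$ and $\Delta M\cdot\mathfrak m$ are the images under $\Gamma_t$ of
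\begin{equation}\label{eq:comp}
\dd t\,\dd i\,\lambda(\dd z)\qquad\text{and}\qquad\kappa_t(z)\,\dd t\,\dd i\,\lambda(\dd z),
\end{equation}
respectively.

To see this, fix $Z'\subset Z_0$ with $\lambda(Z')<\infty$. Apply \eqref{eq:covd} to the two $\Gb$-martingales $\tilde N((0,\cdot]\times Z')$ and $\int_{Z'}\Delta M\,\dd N-\iint_{Z'}\kappa\,\dd\lambda\,\dd t$. Their integrands against $\tilde N$ are $\one_{Z'}$ and $\kappa\one_{Z'}$. Letting $\varphi$ vary proves the claim on $Z'\times(\R^n\setminus\{0\})$. The total compensators on $Z'\times\R^n$ are known, so the claim also holds on $Z'\times\{0\}$. On $\{*\}\times(\R^n\setminus\{0\})$ it follows by subtraction, from the jump characteristic of $X$ and from \eqref{eq:covd} for $M$ itself.

We now use the standard construction of \cite[Theorem II.7.4]{IW}. With independent randomization, replace each atom of $\mathfrak m$ by a point $(t,i,z)$, drawn from the disintegration of $\dd i\,\lambda(\dd z)$ over the value of $\Gamma_t$. Then add those atoms of an independent Poisson random measure that fall in $\{\Gamma_t=(*,0)\}$. These enlargements preserve martingales, and hence compatibility.

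The resulting measure $\bN$ has the first compensator in \eqref{eq:comp}, so it is Poisson. The function $\kappa_t$ is constant on the fibres of $\Gamma_t$, and the added atoms a.s.\ avoid the jumps of $M$. Hence $\Delta M\cdot\bN$ has the second compensator in \eqref{eq:comp}. The canonical representation of $X$ is now \eqref{eq:SDE}, and Definition \ref{def:ref}(i) holds by construction.

\emph{Step 4: the refinement is private.} Let $w,w^0,\ell$ be bounded deterministic functions that vanish on $[0,s]$. Suppose that $w,w^0$ have finitely many nonzero components, and that $\ell$ is carried by a set of marks of finite $\lambda$-measure. Then $\exp(\int w\dd\bW+\int w^0\dd\bB+\int\ell\dd\bN)$ is a function of $(B,N)$ times $\mathcal E_T$, where $\mathcal E$ is the stochastic exponential of
\[
\int w\,\dd\bW+\int\Big(w^0-\int w^0\dd i\Big)\dd\bB+\int_{Z_0}\Big(\frac{e^\ell}{\int e^\ell\dd i}-1\Big)\dd\tilde\bN+\int_{Z_1}(e^\ell-1)\dd\tilde\bN.
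\]
By Steps 2 and 3, the square-integrable martingale $\mathcal E$ is orthogonal to every bounded $\Gb$-martingale $M$. For $F\in\F_s$ we get $\E[\mathcal E_TM_T\one_F]=\E[M_s\one_F]=\E[M_T\one_F]$. Thus $\E[\mathcal E_T|\F_s\vee\G_T]=1$. The conditional Laplace functional given $\F_s\vee\G_T$ is therefore a function of $(B,N)$, which is Definition \ref{def:ref}(ii).
\end{proof}

\subsection{The converse and the transfer of uniqueness}

\begin{lemma}\label{lem:easy}
Let $X$ be a weak solution of \eqref{eq:SDE}. Let $\xi\ge0$ be bounded and $\F_s$-measurable, with $\E[\xi|\G_s]=1$. Then $\nu_t:=\E[\xi\delta_{X_t}|\G_T]$ solves \eqref{eq:int}-\eqref{eq:FP} on $[s,T]$.
\end{lemma}

\begin{proof}
For a square-integrable predictable integrand $Y$, let $\bar Y$ be the $\Gb$-predictable projection of $\int Y\dd i$. Conditioning on $\G_T$ sends $\int Y\dd\bW$, $\int Y\dd\bB$ and $\int Y\dd\tilde\bN$ to $0$, $\int\bar Y\dd B$ and $\int_{Z_0}\bar Y\dd\tilde N$. For elementary $Y$ this follows from compatibility and Definition \ref{def:ref}(ii), and the It\^o isometry gives the general case. Apply these identities to It\^o's formula for $\xi\varphi(X_t)$, stopped at $\tau_k$. Condition \eqref{eq:int} holds because $\nu_t\le\|\xi\|_\infty\mu_t$.
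\end{proof}

\begin{corollary}\label{cor:uniq}
For given random coefficients, the following are equivalent.
\begin{itemize}
\item[\rm(a)] For every $s$ and every $\G_s$-measurable $\mu_s$, there is at most one solution of \eqref{eq:int}-\eqref{eq:FP} on $[s,T]$.
\item[\rm(b)] For every such $(s,\mu_s)$, all weak solutions of \eqref{eq:SDE} on $[s,T]$ with $\Law(X_s|\G_T)=\mu_s$ have the same conditional path law $\Law(X|\G_T)$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:sup} shows that (b) implies (a). For the converse we adapt the Stroock-Varadhan argument. Suppose that two weak solutions give the same conditional law to $(X_{t_1},\dots,X_{t_k})$, where $s=t_1<\dots<t_k$. Let $G$ be a Borel function of these variables that lies between two positive constants. Apply Lemma \ref{lem:easy} to both solutions with $\xi=G/\E[G|\G_{t_k}]$. The two flows $\nu$ agree at $t_k$, so by (a) they agree at any later time $t_{k+1}$. Since $G$ is arbitrary, the conditional laws of $(X_{t_1},\dots,X_{t_{k+1}})$ agree. Induction on $k$ gives (b).
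\end{proof}

\section{The Control Problem under L\'evy Common Noise}\label{sec:control}

\begin{theorem}[Equivalence of formulations]\label{thm:main}
Let Assumption \ref{ass1} hold.
\begin{itemize}
\item[\rm(i)] For every kernel-valued control there are piecewise constant strict controls $\alpha^k$, over the same base, such that
\[
\E\Big[\int_0^T\cW_2^2(\rho^{\alpha^k}_t,\rho_t)\dd t+\cW_2^2(\mu^{\alpha^k}_T,\mu_T)\Big]\longrightarrow0.
\]
\item[\rm(ii)] For every strict or kernel-valued control there is a randomized feedback control with the same cost and, for each $t$, the same law of $\mu_t$.
\item[\rm(iii)] We have $J^*_{ol}=J^*_{fp}=J^*_{fb}$. In particular, this value does not depend on the base, and it depends on $X_0$ only through its law.
\item[\rm(iv)] If Assumption \ref{ass2} also holds, then $J^*_{fb}$ is attained and $J^*_K\to J^*_{ol}$ as $K\to\infty$.
\end{itemize}
\end{theorem}

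\subsection{From the original problem to feedback controls}

Equation \eqref{eq:fb} is a case of \eqref{eq:FP}: identify $L^2([0,1];\R^d)$ and $L^2([0,1];\R^{d_0})$ with sequence spaces, and replace $Z$ by $[0,1]\times Z$. For any feedback control, Theorem \ref{thm:sup} therefore gives an agent $X$ with $\Law(X_t|\G_T)=\mu_t$ and
\begin{equation}\label{eq:agent}
\dd X_t=\int c\big(X_{t-},\rho_t(j),a_t(j,i)\big)\cdot\bD(\dd t,\dd j,\dd i),\qquad a_t(j,i):=A(\rho_t(j),X_{t-},i).
\end{equation}
Here $\bD:=(\dd t\,\dd j\,\dd i,\bW,\bB,\tilde\bN)$. For a kernel-valued control, the same holds without the variable $j$.

Stop $X$ when $\int_0^tM_2(\mu_s)^2\dd s$ reaches a given level, and use $M_2(\mu_s)^2=\E[|X_s|^2|\G_s]$. Gronwall's lemma gives a bound that does not depend on the level, so
\begin{equation}\label{eq:mom}
\E\sup_{t\le T}|X_t|^2\le C.
\end{equation}
In particular, all costs are well defined.

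Next we lift the dynamics to the space of measures. A \emph{polynomial} is a function $F(m)=P(\la\varphi,m\ra)$, where $P$ is a real polynomial and $\varphi$ is a finite vector of functions in $C_c^\infty$. For $\rho$ with first marginal $m$, write $y:=\la\varphi,m\ra$, $s:=\la\cS^\rho\varphi,m\ra$ and $e_z:=\la\cJ^\rho_z\varphi,m\ra$. Set
\[
\mathbb AF(\rho):=\nabla P(y)\cdot\la\cL^\rho\varphi,m\ra+\tfrac12\nabla^2P(y):ss^\top+\int_{Z_0}\big[P(y+e_z)-P(y)-\nabla P(y)\cdot e_z\big]\dd\lambda.
\]
By Assumption \ref{ass1} and dominated convergence, $\mathbb AF$ is $\cW_2$-continuous, and $|\mathbb AF|\le C_F(1+M_2^2)$.

A \emph{lifted flow} consists of probability measures $Q_t$ on $\Pc_2(\R^n)$ and a measurable family of probability measures $\Pi_t$ on $\Pc_2(\R^n\times U)$. We require that, for a.e.\ $t$, the first marginal of $\rho$ has law $Q_t$ under $\Pi_t$. We also require $\iint M_2^2\dd\Pi_t\dd t<\infty$ and
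\begin{equation}\label{eq:lift}
\int F\dd Q_t=F(\mu_0)+\int_0^t\!\!\int\mathbb AF\,\dd\Pi_s\,\dd s\qquad\text{for all $t$ and all polynomials $F$}.
\end{equation}
Its cost is $\iint\hat f\dd\Pi_t\dd t+\int\hat g\dd Q_T$. The next result is the counterpart of \cite[Theorem 1.5]{LSZ} for controlled L\'evy noise.

\begin{prop}\label{prop:lift}
Under Assumption \ref{ass1}, every lifted flow is realized by a randomized feedback control that has the same cost and satisfies $\mu_t\sim Q_t$ for all $t$.
\end{prop}

\begin{proof}
Disintegrate $\dd t\,\Pi_t(\dd\rho)$ over $(t,m)$. Choose a Borel $\varrho$ such that $\varrho(t,m,\cdot)$ has the resulting conditional law under $\dd j$.

Apply Theorem \ref{thm:crit} with a one-point base, the compact state space $\Pc(\R^n\cup\{\infty\})$ and the flow $Q$, which is continuous by \eqref{eq:lift}. As test pairs take $(F,\int\mathbb AF(\varrho(t,m,j))\dd j)$, where $F$ has rational coefficients and is built from $\mathscr D$. For a vector $F$ of such functions and a polynomial $\beta$ that is convex on a cube containing its range, $\mathbb A(\beta\circ F)\ge\nabla\beta(F)\cdot\mathbb AF$. Together with \eqref{eq:lift}, this gives \eqref{eq:J} for such $\beta$. A general smooth convex $\beta$ is reached by approximating $\beta+\epsilon|\cdot|^2$ in $C^2$ on the cube.

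We obtain a c\`adl\`ag process $\mu$ with $\mu_t\sim Q_t$ that solves the martingale problem for $\int\mathbb AF(\varrho(t,\cdot,j))\dd j$. The argument of \eqref{eq:noexp}, applied to $1-\la\chi_R,\mu_t\ra$, shows that a.s.\ all $\mu_t$ and $\mu_{t-}$ are carried by $\R^n$.

The martingale problem determines the characteristics of each finite vector $\la\varphi,\mu\ra$, and they are those prescribed by \eqref{eq:fb}. In particular, the jump measure of $\mu$ is compensated by the image of $\dd t\,\dd j\,\lambda(\dd z)$ under the generalized measure shift, with null jumps discarded. Apply \cite[Theorem II.7.4]{IW} to this jump measure. Apply \cite[Theorem 8.2]{DZ} to the continuous martingale parts, weighted so as to form an $\ell^2$-valued martingale. These representation theorems provide $N$ and $B$, on an extension, such that \eqref{eq:fb} holds for $\varphi\in\mathscr D$, and hence for all $\varphi$. As the base we take the augmented filtration of $(\mu,B,N)$. The costs agree by the choice of $\varrho$.
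\end{proof}

\subsection{From the Fokker-Planck problem to the original problem}

\begin{prop}\label{prop:back}
Under Assumption \ref{ass1}, part {\rm(i)} of Theorem \ref{thm:main} holds, and $J^*_{ol}\le J^*_{fb}$.
\end{prop}

\begin{proof}
We treat kernel-valued and feedback controls together, starting from the agent \eqref{eq:agent}. Fix $\epsilon>0$.

\emph{Step 1: reduction to finitely many variables.} Take a grid $t_q=q\delta$, $0\le q\le\bar q=T/\delta$, with $\delta\le\epsilon$. Divide the range of $j$ into $L_0$ equal cells, with $L_0=1$ in the kernel-valued case. Divide the range of $i$ into $L$ equal cells, and index the product cells by $l=(l_0,l_1)$.

On $(t_q,t_{q+1}]$, approximate $X_t$, $a_t(j,i)$ and $\rho_t(j)$ by finite-valued variables $x_q$, $a_q(l)$ and $\rho_q(l_0)$. Here $V_q:=(x_q,a_q)$ is $\F_{t_q}$-measurable and $\rho_q$ is $\G_{t_q}$-measurable. Approximate $\mu_T$ by a finite-valued $\G_T$-measurable $\bar\mu$. The fields $a,\rho$ are predictable and $X$ is continuous in $L^2$. So all these errors, and $\max_q\E|x_q-X_{t_q}|^2$, can be made arbitrarily small in mean square, and in particular less than $\epsilon$. By Assumption \ref{ass1} and \eqref{eq:mom}, the same is true of the resulting error in $c$.

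The coefficient $c(x_q,\rho_q(l_0),a_q(l))$ takes finitely many values. Replace it by $\bar c_q(l)$, whose jump component is a close $L^2(\lambda)$ approximation by a step function. We use finitely many disjoint sets of finite $\lambda$-measure, each contained in $Z_0$ or in $Z_1$. Let $\Delta_q(l)$ be the finite vector of increments of $\bD$ over $(t_q,t_{q+1}]$, the cell $l$ and these sets. Let $\Delta^0_q(l_0)$ be the corresponding increments of the common noise. Put
\[
r_q(l_0):=\frac1L\sum_{l_1}\Law\big((x_q,a_q(l))\,\big|\,\G_T\big).
\]
Given $\G_T$, the pair $(X_{t-},a_t(j,i))$ with uniform $i$ has law $\rho_t(j)$. With fine enough approximations we therefore have
\begin{gather}
\max_q\E\Big|x_q-X_0-\sum_{q'<q}\sum_l\bar c_{q'}(l)\cdot\Delta_{q'}(l)\Big|^2<\epsilon,\label{eq:d1}\\
\frac\delta{L_0}\sum_{q<\bar q}\sum_{l_0}\E\,\cW_2^2\big(r_q(l_0),\rho_q(l_0)\big)+\E\,\cW_2^2\big(\Law(x_{\bar q}|\G_T),\bar\mu\big)<\epsilon.\label{eq:d2}
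\end{gather}

\emph{Step 2: factorization of the law.} The variable $X_0$ is independent of $\G_T$. By Definition \ref{def:ref}(ii) and compatibility, the conditional law of $(\Delta,V)$ given $\G_T$ and $X_0$ has the form
\begin{equation}\label{eq:fact}
\Lambda(\Delta^0,\dd\Delta)\prod_q\pi_q\big(V_q\,\big|\,\omega,X_0,\Delta_{<q},V_{<q}\big).
\end{equation}
Here $\Lambda$ is the conditional law of $\Delta$ given $\Delta^0$, and $\pi_q$ is $\G_{t_q}$-measurable in $\omega$.

Approximate each $\pi_q$ in $L^1$ by a probability vector that is continuous in $\Delta_{<q}$ and depends on $\omega$ only through a finite-valued $\G_{t_q}$-measurable variable $O_q$. This changes the joint law by an arbitrarily small amount in total variation, and it leaves the law of $(\omega,X_0,\Delta)$ unchanged. The integrand in \eqref{eq:d1} is dominated by a constant times $1+|X_0|^2+|\Delta|^2$, and $V$ is finite-valued. So we can keep both \eqref{eq:d1} and \eqref{eq:d2}. Include $\rho_q$ in $O_q$, and $\bar\mu$ in $O_{\bar q}$. The two left sides now depend on the base only through the law of $(O,\Delta^0)$.

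\emph{Step 3: the public labels.} Divide $(t_q,t_{q+1}]$ into $L_0$ equal intervals, indexed by $l_0$. In the kernel-valued case, keep $(O,\Delta^0)$ as it is.

In the feedback case, we move to the base of the strict problem and adjoin to $\G_0$ an independent uniform variable $I^0$. Let $\Delta^0_q(l_0)$ be the increments of $(B,N)$ over the $l_0$-th interval. Use the digits of $I^0$ to draw $O_q$ from its conditional law given $(O_{<q},\Delta^0_{<q})$. On both spaces, $\Delta^0_q$ has the same law and is independent of $(O_{\le q},\Delta^0_{<q})$. Hence the law of $(O,\Delta^0)$ is reproduced.

\emph{Step 4: the private labels.} Divide each of these intervals into $k$ equal blocks, and each block into $L$ equal slots. In every block, assign the labels $1,\dots,L$ to the slots by an independent uniform cyclic shift, drawn from the digits of $I$. Each time $t$ now has a label $l(t)=(l_0(t),l_1(t))$. Let $\Delta^k_q(l)$ be the increments of $D$ over $\{t\in(t_q,t_{q+1}]:l(t)=l\}$.

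For every value of the shifts, $\Delta^k$ has the same law as $\Delta$. We claim that
\begin{equation}\label{eq:clt}
\Law(\Delta^k|\G_T)\longrightarrow\Lambda(\Delta^0,\cdot)\quad\text{weakly, in probability.}
\end{equation}
There are three groups of coordinates to consider.
\begin{itemize}
\item The increments of $W$ and of $N$ on $Z_1$ are independent of $\G_T$ and of the shifts, and they have the right law.
\item The finitely many common atoms in the chosen sets lie in distinct blocks for large $k$. Their private labels are then independent and uniform.
\item On one interval, subtract from the increment of $B$ with label $l_1$ the fraction $1/L$ of the total increment. Given $\G_T$, the resulting vector is a sum over blocks of independent centred terms. Their maximum size tends to $0$, by continuity of $B$. By the law of large numbers, its conditional covariance converges in probability to $\frac{\delta}{L_0}(\one_{\{l_1=l_1'\}}/L-1/L^2)\,\mathrm{Id}$. This is the covariance under $\Lambda$.
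\end{itemize}
The blocks that contain common atoms contribute negligibly to the last sum. Lindeberg's theorem therefore gives \eqref{eq:clt}.

With further digits of $I$, draw $V^k_q=(x^k_q,a^k_q)$ from $\pi_q(\cdot|O_q,X_0,\Delta^k_{<q},V^k_{<q})$. The kernels are continuous in $\Delta$, and the variables $|\Delta^k|^2$ are uniformly integrable. By \eqref{eq:fact} and \eqref{eq:clt}, the inequalities \eqref{eq:d1} and \eqref{eq:d2} hold for $(\Delta^k,V^k)$ when $k$ is large. Fix such a $k$, and define on $(t_q,t_{q+1}]$
\[
\alpha_t:=a^k_q(l(t)),\qquad Y_t:=x^k_q,\qquad\bar\rho_t:=\rho_q(l_0(t)).
\]
The process $\alpha$ is predictable and piecewise constant. The label $l_1(t)$ is uniform and independent of $\G_T$ and $V^k_q$. Hence $r_t:=\Law((Y_t,\alpha_t)|\G_T)$ is exactly the measure $r_q(l_0(t))$ built from $V^k$.

\emph{Step 5: comparison with the controlled state.} The sum in \eqref{eq:d1} is now a stochastic integral against $D$. Thus, with $C$ independent of $\epsilon$,
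\[
\max_q\E\Big|x^k_q-X_0-\int_0^{t_q}c(Y_t,\bar\rho_t,\alpha_t)\cdot D(\dd t)\Big|^2\le C\epsilon.
\]
Let $e(t):=\E|X^\alpha_t-Y_t|^2$. On $(t_q,t_{q+1}]$ we have $\E|X^\alpha_t-X^\alpha_{t_q}|^2\le C\delta$ and
\[
\E\,\cW_2^2(\rho^\alpha_t,\bar\rho_t)\le2e(t)+2\E\,\cW_2^2(r_t,\bar\rho_t).
\]
The Lipschitz condition and \eqref{eq:d2} give $e(t)\le C\epsilon+C\int_0^te(s)\dd s$. By Gronwall's lemma $e\le C\epsilon$, and then also $\E|X^\alpha_T-x^k_{\bar q}|^2\le C\epsilon$. Therefore
\[
\E\Big[\int_0^T\cW_2^2(\rho^\alpha_t,\bar\rho_t)\dd t+\cW_2^2(\mu^\alpha_T,\bar\mu)\Big]\le C\epsilon.
\]
In the kernel-valued case, $(\bar\rho,\bar\mu)$ approximates $(\rho,\mu_T)$ on the same base. This proves (i).

In the feedback case, let $\epsilon\to0$. The law of $\rho^\alpha_t$ under $\dd t\,\dd\Pb$ converges, together with the integral of $M_2^2$, to the law of $\rho_t(j)$ under $\dd t\,\dd j\,\dd\Pb$. The same holds for the terminal measures. Since $\hat f$ and $\hat g$ are continuous with quadratic growth, the costs converge. Finally, fixing the value of $I^0$ turns $\alpha$ into a strict control on the original base. The cost of $\alpha$ is an average of the costs of these controls, so it is at least $J^*_{ol}$.
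\end{proof}

\subsection{Proof of the equivalence theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is in Proposition \ref{prop:back}. For a strict control, disintegrate $\rho^\alpha_t=\mu^\alpha_{t-}(\dd x)\hat\alpha_t(x,\dd u)$. Conditioning It\^o's formula, as in Lemma \ref{lem:easy}, shows that $(\hat\alpha,\mu^\alpha)$ is a kernel-valued control with the same cost. For a kernel-valued control, It\^o's formula and \eqref{eq:mom} show that $Q_t:=\Law(\mu_t)$ and $\Pi_t:=\Law(\rho_t)$ form a lifted flow. Proposition \ref{prop:lift} now gives (ii), and $J^*_{fb}\le J^*_{fp}\le J^*_{ol}$. Proposition \ref{prop:back} closes the chain and proves (iii).

For (iv), take either a minimizing sequence of strict controls, or a sequence of $1/K$-optimal controls for $K$ agents with $K\to\infty$. Let $Q^K_t$ and $\Pi^K_t$ be the laws of the conditional or empirical measures. They satisfy \eqref{eq:lift} exactly in the first case. In the second case they satisfy it with an error that tends to $0$. Indeed, a common jump acts on the empirical measure by the generalized measure shift, the second-order terms from idiosyncratic noise are $O(1/K)$, and $\mu^K_0\to\mu_0$.

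Assumption \ref{ass2} and Kunita's inequality bound the $p$-th moments of the states, uniformly in the controls and in $K$. So $\dd t\,\Pi^K_t$ and $Q^K_t$ are tight for $\cW_2$, and $M_2^2$ is uniformly integrable. Any subsequence has a further subsequence along which $\dd t\,\Pi^K_t\to\dd t\,\Pi_t$. Along it, $\int F\dd Q^K_t$ converges for every polynomial $F$ and every $t$, so $Q^K_t\to Q_t$ for every $t$. The limit is a lifted flow, and the costs converge to its cost. By Proposition \ref{prop:lift}, this is the cost of a feedback control. Hence $J^*_{fb}$ is attained, and $\liminf_KJ^*_K\ge J^*_{fb}$.

For the opposite inequality, let every agent apply the same strict control $\alpha$ to her own private data. The $K$ copies of $(X^\alpha,\alpha)$ are i.i.d.\ given $\G_T$. By the law of large numbers, their empirical measures converge to $\rho^\alpha_t$ and $\mu^\alpha_T$ in mean square for $\cW_2$, integrated over $t$ in the first case. The Lipschitz condition and Gronwall's lemma transfer this convergence to the interacting system. So $\limsup_KJ^*_K$ is at most the cost of $\alpha$, and (iv) follows.
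\end{proof}

\section{An Example with Common Jumps of Infinite Variation}\label{sec:ex}

Let $n=1$, $d=d_0=0$, $U=\{-1,1\}$, $\mu_0=\delta_0$ and $b=f=0$. Take $Z=Z_0=(0,1]$, $\lambda(\dd z)=z^{-5/2}\dd z$ and $\gamma=uz$. Let $\hat\alpha$ be the fair coin. Then
\[
\int e^{\mathrm i\xi x}\mu_t(\dd x)=\prod_{(s,z)\in N,\ s\le t}\cos(\xi z)
\]
defines a solution of the Fokker-Planck equation. It is a random infinite Bernoulli convolution, and it jumps at a dense set of times. The agent of Theorem \ref{thm:sup} attaches an independent sign to each common jump.

Every control satisfies $\E|X_T|^2=T\int z^2\dd\lambda=2T$. Take $g(x,m)=-|x-\int y\,m(\dd y)|^2$, so that the planner maximizes the conditional variance. The fair coin is optimal, with cost $-2T$, and Theorem \ref{thm:main} gives $J^*_{ol}=-2T$. A strict control that ignores $I$ leaves $\mu_T$ a Dirac mass and costs $0$. So the private variable $I$ cannot be removed from the theorem.

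With $g=x^2$ instead, every control costs $T\int z^2\dd\lambda$. Averaging the coefficient $\gamma$ over the coin would give $X\equiv0$ and cost $0$. The same gap occurs for any nonzero finite $\lambda$ on $(0,1]$. Thus the Fokker-Planck relaxation of \cite[Section 4]{BWWY1} always preserves the value under Assumption \ref{ass1}, whereas the coefficient-averaging relaxation of \cite[Sections 2 and 3]{BWWY1} need not do so when the jumps are controlled.

Finally, take $b=u$, $\gamma=g=0$ and $f=x^2$. The fair coin costs $0$, and every strict control has a positive cost. So part (i) of Theorem \ref{thm:main} cannot be improved to an equality under Assumption \ref{ass1}.

\appendix
\section{Proofs of Auxiliary Results for Section \ref{sec:sup}}\label{app}

We use two classical results. The first is Strassen's theorem \cite[Theorem 8]{St}: two laws on a Euclidean space that have finite first moments and are increasing in convex order admit a martingale coupling. It suffices to check the order on smooth Lipschitz convex functions.

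The second is due to Meyer and Zheng \cite[Theorem 4]{MZ}. Consider uniformly bounded c\`adl\`ag processes, each of which is a martingale plus an adapted process with uniformly bounded expected variation. Their laws are tight for convergence in Lebesgue measure, and every limit has a c\`adl\`ag version.

\begin{proof}[Proof of Lemma \ref{lem:strassen}]
Set $\pi_t=\pi_T$ and $v=0$ for $t>T$. Fix $m\in\mathbb N$ and $\delta=1/m$. Let $e_k$ be the law of a sum of $k$ independent exponential variables of mean $\delta$, and put $P_k:=e_k(\dd t)\pi_t(\dd\xi)$. Note that
\begin{equation}\label{eq:renew}
\delta\sum_{k\ge1}P_k=\dd t\,\pi_t.
\end{equation}
If $\varsigma$ is exponential with mean $\delta$, then $\E\int_s^{s+\varsigma}G(u)\dd u=\delta\,\E G(s+\varsigma)$ for integrable $G$. Let $\beta$ be a smooth Lipschitz convex function of the first $m$ coordinates. Convexity and the hypothesis give
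\[
\int\beta(\xi-\delta v)\dd P_{k+1}\ge\int(\beta-\delta\nabla\beta\cdot v)\dd P_{k+1}\ge\int\beta\,\dd P_k.
\]
Strassen's theorem couples the first $m$ coordinates of $\xi$ under $P_k$ with those of $\xi-\delta v$ under $P_{k+1}$. Draw the rest of $(t,\xi)$ from its conditional law under $P_{k+1}$. We obtain a Markov chain $(T_k,\xi_k)$ with marginals $P_k$, such that $\xi^r_k-\delta\sum_{1\le k'\le k}v^r(T_{k'},\xi_{k'})$ is a martingale for every $r\le m$.

Put $\Xi^{(m)}_t:=\xi_{\lfloor t/\delta\rfloor}$ on $[0,T+1]$. By \eqref{eq:renew}, the drift of the $r$-th coordinate has expected variation at most $\|v^r\|_{L^1}$. Apply the Meyer-Zheng theorem to each coordinate, and then Skorokhod's representation. Along a subsequence, $\Xi^{(m)}_t\to\Xi_t$ a.s.\ for a.e.\ $t$, where $\Xi$ is c\`adl\`ag.

Since $\E|T_k-k\delta|^2=k\delta^2$, the law of $\Xi^{(m)}_t$ tends to $\pi_t$ at every continuity point of $\pi$. Thus $\Xi_t\sim\pi_t$ for a.e.\ $t$, and for all $t\le T$ by right-continuity. The same variance bound shows that, for continuous compactly supported $G$,
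\[
\delta\sum_{1\le k\le t/\delta}G(T_k,\xi_k)-\int_0^tG(s,\Xi^{(m)}_s)\dd s\longrightarrow0\quad\text{in }L^1.
\]
Replacing $v^r$ by $G$ changes the drift by at most $\|v^r-G\|_{L^1(\dd t\,\pi_t)}$ in $L^1$. This holds for the chain by \eqref{eq:renew}, and for $\Xi$ because of its marginals. So the martingale identities, tested against bounded continuous functions of finitely many past values, pass to the limit for times in a set of full measure. Right-continuity extends them to all times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Fix finitely many test pairs. Write them as $\Phi^r=S^r\varphi_r$ with $S^r=\zeta^rM^r$, where $\zeta^r$ now denotes the cutoff of the $r$-th pair. For a pair $(M,0)$ take $\zeta^r=\varphi_r=1$, so that \eqref{eq:pairs} still holds. As in the proof of Proposition \ref{prop:lift}, it suffices to treat a polynomial $\beta$ that is convex on a large cube. Put
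\[
F(y,x):=\beta\big((y^r\varphi_r(x))_r\big),\qquad Y_t:=\la F(S_t,\cdot),\mu_t\ra.
\]
Let $\beta_r,\beta_{rr'}$ be the derivatives of $\beta$ at $\Phi_{t-}(x)$. By convexity,
\[
R_{t,x}(y,x'):=F(y,x')-F(S_{t-},x)-\sum_r\beta_r\big(y^r\varphi_r(x')-S^r_{t-}\varphi_r(x)\big)\ge0.
\]

The function $F$ is a finite sum of products of a polynomial in $y$ and a function in $\R+C_c^\infty$. We may therefore use \eqref{eq:FP} and the ordinary product rule. Up to a local martingale, and with $F$ evaluated at $y=S_{t-}$,
\begin{align*}
\dd Y_t={}&\Big\la\cL F+\sum_r\big(\dot\zeta^rM^r\partial_{y^r}F+\zeta^rh^r\cdot\cS\partial_{y^r}F\big),\mu_t\Big\ra\dd t\\
&+\frac12\sum_{r,r'}\la\partial^2_{y^ry^{r'}}F,\mu_{t-}\ra\,\dd[S^{r,c},S^{r',c}]_t+\dd\Upsilon_t.
\end{align*}
Here $\Upsilon$ is the pure jump process with
\[
\Delta\Upsilon_t=\la F(S_t,\cdot)-F(S_{t-},\cdot),\mu_t\ra-\sum_r\la\partial_{y^r}F,\mu_{t-}\ra\Delta S^r_t.
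\]

We first treat $\Upsilon$. Let $x^+:=x+\gamma_t(x,i,z)$ if $N$ has an atom $(t,z)$, and $x^+:=x$ otherwise. Then $\mu_t$ is the law of $x^+$ under $\mu_{t-}(\dd x)\dd i$, so
\[
\Delta\Upsilon_t=\iint\Big\{R_{t,x}(S_t,x^+)-R_{t,x}(S_{t-},x^+)+\sum_r\beta_r\Delta S^r_t\big(\varphi_r(x^+)-\varphi_r(x)\big)\Big\}\dd i\,\mu_{t-}(\dd x).
\]
The first term is nonnegative. The sum over $t$ of the second has compensator with density
\[
-\iint\!\!\int_{Z_0}R_{t,x}(S_{t-},x+\gamma)\,\dd\lambda\,\dd i\,\mu_t(\dd x),
\]
which is integrable in $t$ by \eqref{eq:bound}. The sum of the third is
\[
\sum_r\Big[S^r,\int\la\beta_r\cJ_z\varphi_r,\mu_-\ra\dd\tilde N\Big],
\]
and its compensator has density $\sum_r\zeta^r\int_{Z_0}\kappa^r\la\beta_r\cJ_z\varphi_r,\mu_t\ra\dd\lambda$.

Now expand the remaining terms by the chain rule. Together with the last compensator, the terms containing $\beta_r$ add up to $\la\nabla\beta(\Phi_t)\cdot\Psi_t,\mu_t\ra\dd t$. The nonlocal part of $\cL F$ also contributes $\iint\!\int_ZR_{t,x}(S_{t-},x+\gamma)\dd\lambda\,\dd i\,\dd\mu_t$. Since $Z\supset Z_0$, this offsets the negative compensator above. The terms containing $\beta_{rr'}$ add up to
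\[
\frac12\iint\sum_{r,r'}\beta_{rr'}\Big\{(w^r\cdot w^{r'}+\bar w^r\cdot\bar w^{r'})\dd t+\varphi_r\varphi_{r'}\,\dd[\check S^r,\check S^{r'}]_t\Big\}\dd i\,\mu_{t-}(\dd x)\ge0,
\]
where
\[
w^r:=S^r\sigma^\top\nabla\varphi_r,\qquad\bar w^r:=S^r\sigma^{0\top}\nabla\varphi_r+\varphi_r\zeta^rh^r,\qquad\check S^r:=S^{r,c}-\int\zeta^rh^r\cdot\dd B.
\]
Hence $Y-\int\la\nabla\beta(\Phi)\cdot\Psi,\mu\ra\dd t$ is a local martingale plus a nondecreasing process. It is dominated by an integrable random variable, so it is a submartingale. Taking expectations gives \eqref{eq:J}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BT} C. Bender and N.T. Thuan (2024): A random measure approach to reinforcement learning in continuous time. Preprint.
\bibitem{BWWY1} L. Bo, J. Wang, X. Wei and X. Yu (2024): Extended mean-field control problems with Poissonian common noise: Stochastic maximum principle and Hamiltonian-Jacobi-Bellman equation. arXiv:2407.05356.
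\bibitem{BWWY2} L. Bo, J. Wang, X. Wei and X. Yu (2025): Mean field control with Poissonian common noise: A pathwise compactification approach. arXiv:2505.23441.
\bibitem{CLT} R. Carmona, M. Lauri\`ere and Z. Tan (2023): Model-free mean-field reinforcement learning: Mean-field MDP and mean-field Q-learning. \emph{Ann. Appl. Probab.} 33.
\bibitem{DZ} G. Da Prato and J. Zabczyk (1992): \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press.
\bibitem{DL} Diffusion limit of mean-field MDPs with randomized policies and common noises (2026). arXiv:2612.38391.
\bibitem{Dj} M.F. Djete (2022): Extended mean field control problem: A propagation of chaos result. \emph{Electron. J. Probab.} 27.
\bibitem{DPT} M.F. Djete, D. Possama\"i and X. Tan (2022): McKean-Vlasov optimal control: Limit theory and equivalence between different formulations. \emph{Math. Oper. Res.} 47.
\bibitem{EM} N. El Karoui and S. M\'el\'eard (1990): Martingale measures and stochastic calculus. \emph{Probab. Theory Related Fields} 84.
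\bibitem{EK} S.N. Ethier and T.G. Kurtz (1986): \emph{Markov Processes: Characterization and Convergence}. Wiley.
\bibitem{Fi} A. Figalli (2008): Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254.
\bibitem{HR} F. Hirsch and B. Roynette (2013): On $\R^d$-valued peacocks. \emph{ESAIM Probab. Stat.} 17.
\bibitem{IW} N. Ikeda and S. Watanabe (1989): \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland.
\bibitem{JS} J. Jacod and A.N. Shiryaev (2003): \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{KN} T.G. Kurtz and G. Nappo (2011): The filtered martingale problem. In \emph{The Oxford Handbook of Nonlinear Filtering}. Oxford University Press.
\bibitem{KS} T.G. Kurtz and R.H. Stockbridge (1998): Existence of Markov controls and characterization of optimal Markov controls. \emph{SIAM J. Control Optim.} 36.
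\bibitem{La} D. Lacker (2017): Limit theory for controlled McKean-Vlasov dynamics. \emph{SIAM J. Control Optim.} 55.
\bibitem{LSZ} D. Lacker, M. Shkolnikov and J. Zhang (2023): Superposition and mimicking theorems for conditional McKean-Vlasov equations. \emph{J. Eur. Math. Soc.} 25.
\bibitem{MZ} P.A. Meyer and W.A. Zheng (1984): Tightness criteria for laws of semimartingales. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 20.
\bibitem{MP} M. Motte and H. Pham (2022): Mean-field Markov decision processes with common noise and open-loop controls. \emph{Ann. Appl. Probab.} 32.
\bibitem{RXZ} M. R\"ockner, L. Xie and X. Zhang (2020): Superposition principle for non-local Fokker-Planck-Kolmogorov operators. \emph{Probab. Theory Related Fields} 178.
\bibitem{St} V. Strassen (1965): The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.
\bibitem{Tr} D. Trevisan (2016): Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21.
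\end{thebibliography}

\end{document}
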